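# About the low-load end of the de Almeida–Thouless line in Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The de Almeida–Thouless (AT) line of a Hebbian network lies at a positive temperature however small the load α is. We determine how far towards zero load it remains a true transition line. We study the retrieval state of the Hopfield model and of networks with $P$-node interactions, with Rademacher patterns and no self-interactions. The load tends to zero as the number $N$ of neurons grows, and the temperature is of the order of the AT temperature. If $\alpha\ln N\to c\in(1,\infty]$, we prove that the line is exact: the Hamming distance between two replicas is self-averaging on and above it, and is not self-averaging below it. If $0<c<1$, two replicas coincide with high probability on both sides of the line. For the Hopfield model the line thus ends, to leading order, at $N/\ln N$ patterns. The transition is invisible in the limiting free energy, and the proof uses neither Guerra's bound nor the Parisi formula.

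## 1 Introduction

Albanese, Alessandrelli, Annibale and Barra [1] locate the instability of the replica-symmetric (RS) solution of Hebbian networks by differentiating the one-step broken (1RSB) free energy at Parisi parameter $\theta=1$. For the Hopfield model they recover the AT line [2, 3], and they obtain its counterpart for $P$-node interactions. In the retrieval region these lines reach $T=0$ only at $\alpha=0$. Read literally, they predict a glassy phase inside every retrieval state, at any load. Here we ask down to which load this is true.

For the Sherrington–Kirkpatrick model, Toninelli [4] proved that the RS solution fails below the AT line. Lopatto [5] recently proved that it holds on and above the line (see also [6]). The corresponding statement is false for general mixed $p$-spin models [7].

For the Hopfield model, retrieval states and their replica symmetry have been controlled in regions that do not reach the line [8, 9]. The limiting free energy at fixed load is now known [10], and the small-load position of the transition is stated there as an expectation. When $\alpha\to0$, only $o(N)$ neurons fluctuate near the AT line, so a formula for the limiting free energy cannot decide whether a transition takes place.

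We show that it does, exactly at the predicted temperature, for every $P\ge2$ and every vanishing load with $\alpha\ln N\to c>1$. We also show that the constant $1$ cannot be lowered. For $P=2$ this endpoint is twice the capacity $N/(2\ln N)$ for error-free retrieval of a given pattern [11].

The proof is a cavity computation on the scale of the fluctuating neurons. Above the line, an inequality between means yields a contraction. Below it, replica symmetry would imply two incompatible bounds on the entropy, and their difference is the low-load form of the $\theta$-derivative of [1].

Several ingredients are borrowed. These are the pinning lemma [12, 13], the link between $\theta=1$ and reconstruction [14], the computation of entropies by integrating over revealed variables [15], and the union bounds of [16]. The appendices contain the technical estimates.

## 2 The Hopfield model and networks with P-node interactions

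Fix $P\ge2$. Consider $N$ Ising neurons and $K+1$ independent Rademacher patterns $\xi^0,\dots,\xi^K$. With $\sigma_Q=\prod_{i\in Q}\sigma_i$ and $N_P=\binom{N-1}{P-1}$, the Hamiltonian and the load are

$$
H(\sigma)=-\frac1{N_P}\sum_{\mu=0}^K\sum_{|Q|=P}\xi^\mu_Q\sigma_Q,\qquad \alpha=\frac K{N_P}. \tag{1}
$$

The Hopfield model is the case $P=2$.

Let $D$ denote Hamming distance. The *retrieval state* $G$ is the Boltzmann distribution at temperature $T=1/\beta$, restricted to the ball $D(\sigma,\xi^0)\le\eta N$. Here $\eta>0$ is any constant below a threshold that depends only on $P$.

Our order parameter is $D=D(\sigma^1,\sigma^2)$ for two replicas drawn from $G$, so that the overlap is $q=1-2D/N$. The symbols $\mathbb P$ and $\mathbb E$ refer to both disorder and replicas.

In the RS theory at small load, the local field is Gaussian with mean close to $1$ and variance close to $\alpha$. Let $\rho$ be its density at zero. Then $1-\bar q\simeq2\rho T$, and the average of $\operatorname{sech}^4$ is about $\frac43\rho T$. In the normalization (1), the AT condition of [1] for instability becomes $\frac43(P-1)\alpha\beta\rho>1$. This motivates the definitions

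$$
\rho=\frac{e^{-1/(2\alpha)}}{\sqrt{2\pi\alpha}},\qquad T_{\rm AT}=\frac43(P-1)\alpha\rho,\qquad \bar d=N\rho T. \tag{2}
$$

For $P=2$, this is the expression $T_{\rm AT}=\sqrt{8\alpha/9\pi}\,e^{-1/(2\alpha)}$ of [3].

**Theorem 1.** *Let $N\to\infty$ with $\alpha\to0$, $\alpha\ln N\to c\in(1,\infty]$ and $T/T_{\rm AT}\to\tau\in(0,\infty)$. Then:*

*(a) $\mathbb ED/\bar d\to1$.*

*(b) If $\tau\ge1$, then $D/\bar d\to1$ in probability.*

*(c) If $\tau<1$, there is $\delta>0$ such that, for all large $N$,*
$$\inf_{a\in\mathbb R}\mathbb P\big(|D/\bar d-a|>\delta\big)\ge\delta .$$

**Theorem 2.** *If $\alpha\ln N\to c\in(0,1)$ and $0<T\le N^{-1/2}$, then $\mathbb ED\to0$.*

In Theorem 1 the scale is $\bar d=N^{1-1/c+o(1)}$. In Theorem 2 we have $T_{\rm AT}=N^{-1/(2c)+o(1)}\ll N^{-1/2}$, so both sides of the line are covered. Theorem 2 is proved in Appendix A. Sections 3–5 assume the hypotheses of Theorem 1.

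## 3 Adding one neuron

By a gauge transformation we take $\xi^0=\mathbf 1$. The disorder then consists of the independent rows $x_i=(\xi_i^\mu)_{1\le\mu\le K}$.

Write a configuration as $(\sigma,s)$, where $s$ is the last neuron, so that $H=H'(\sigma)-s\,h(\sigma)$. The cavity Hamiltonian $H'$ has the form (1), up to a factor $1+O(1/N)$ that we absorb in $T$. Adding or removing a bounded number of neurons therefore preserves the hypotheses. Primes refer to the cavity network. For all these networks we set

$$
\kappa^2=\frac{(P-1)\alpha\beta^2}{N},\qquad u=\kappa\sigma,\qquad \Delta=\tfrac12|u^1-u^2|^2=2\kappa^2D,\qquad v=\lim2\kappa^2\bar d=\frac3{2\tau}.
$$

Note that $\kappa\to0$, because $c>1$. Let $g(\sigma)=\gamma\cdot u$, where $\gamma$ is an independent standard Gaussian vector.

For a function $b$ on cavity configurations and $t\in\mathbb R$, define

$$
G^\pm\propto e^{\pm b}G',\qquad p=\frac{e^t}{2\cosh t},\qquad G_{t,b}=p\,G^+\otimes\delta_++(1-p)\,G^-\otimes\delta_- .
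$$

Up to a negligible effect of the boundary of the ball (Lemma A.2), we have $G=G_{t_*,\beta h}$, where $t_*=\frac12\ln\big[G'(e^{\beta h})/G'(e^{-\beta h})\big]$.

A *cavity observable* is a function

$$\Psi(t,b)=\chi(p)\,\mathbf E f\Big(\sum_\sigma\omega(\sigma)b(\sigma)\Big)$$

built as follows. Partition the cavity configurations into cells. Draw one replica from $G_{t,b}$. Draw a bounded number of further replicas, independently, from $G_{t,b}$ conditioned on the cell of the first. Finally draw a function $f$ and a signed measure $\omega$ from a kernel that depends on the replicas. We require, with bounds uniform in $N$, that:

- $\chi$ is bounded and Lipschitz on $[0,1]$;
- $f$ and its first three derivatives are bounded, and $f=0$ when all replicas have the same $s$;
- $\omega$ has total mass zero and bounded total variation, and is supported on configurations that agree with the replicas wherever these all agree.

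The partition and the kernel may depend on the cavity disorder and on independent randomness, but not on $x_N$, $t$ or $b$. Ordinary replica averages correspond to $\omega=0$.

**Proposition 3.** *Uniformly over cavity observables with given bounds,*

$$
\mathbb E\,\Psi(t_*,\beta h)=\rho T\Big[\int_{\mathbb R}\mathbb E\,\Psi(t,g)\,dt+o(1)\Big].
$$

*This remains true, uniformly in $\lambda\in[0,1]$, if independent Gaussian fields $\sqrt\lambda\,\kappa\sum_i\tilde\gamma_i\sigma_i$ are added to $-\beta H$.*

The proof is in Appendix B. In the rest of the main text, $G^\pm$ are built with $b=g$.

The partitions we use come from pinning. Reveal each neuron independently with probability $\varepsilon$. Let $Y$ be the cell of configurations that agree with a Boltzmann sample on the revealed neurons. Let $\bar u,\Sigma$ be the thermal mean and covariance of $u$, and let $\bar u_Y,\Sigma_Y$ be the same quantities within $Y$. Set

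$$
w(\varepsilon)=\mathbb E\operatorname{tr}\Sigma_Y,\qquad y(\varepsilon)=\mathbb E|\bar u_Y-\bar u|^2=w(0)-w(\varepsilon).
$$

Thus $w(\varepsilon)$ is the mean of $\Delta$ for two replicas that share a cell.

By exchangeability, a factor $\Delta$ inside an expectation may be replaced by $2\kappa^2N\,\mathbf 1\{s^1\ne s^2\}$. Since $dt=dp/(2p(1-p))$, Proposition 3 gives, for bounded Lipschitz $f$,

$$
\mathbb E[\Delta f(\Delta)]=v\,\mathbb E\,(G^+\otimes G^-)(f(\Delta))+o(1), \tag{3}
$$

$$
w(\varepsilon)=(1-\varepsilon)\,v\,\mathbb E\sum_Y\mathcal M\big(G^+(Y),G^-(Y)\big)+o(1), \tag{4}
$$

where

$$
\mathcal M(a,b)=\int_0^1\frac{ab\,dp}{pa+(1-p)b}=ab\,\frac{\ln a-\ln b}{a-b}.
$$

Taking $f=1$ in (3) gives $\mathbb E\Delta\to v$, which is Theorem 1(a).

Below, $\|\cdot\|$ is the Frobenius norm, and uniform integrability is meant asymptotically in $N$.

**Lemma 4.**

*(i) We have $\mathbb E\ln G'(e^g)\to v/2$ and $\mathbb E(G^+\otimes G^+)(\Delta)\to v$. An event of probability $a$ under $\mathbb E\,G'\otimes G'$ has probability at most $C/\ln(1/a)$ under $\mathbb E\,G^\pm\otimes G^\pm$, for any choice of signs.*

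*(ii) The variables $\Delta$, $|u-\bar u|^2$ and $|u-\bar u_Y|^2$ are uniformly integrable.*

*(iii) $\int_0^1\mathbb E\|\Sigma_Y\|^2\,d\varepsilon\to0$.*

*Proof.* (i) By Gaussian integration by parts, the $\lambda$-derivative of $\mathbb E\ln G'(e^{\sqrt\lambda g})$ is half the mean of $\Delta$ in the network with added fields. That mean tends to $v$, by (3) with fields. Likewise $\mathbb E\,G^+(g)\to v$. Hence $\mathbb E\,\mathrm{KL}(G^\pm\|G')\to v/2$, and the entropy inequality gives the last claim.

(ii) By Markov's inequality, $\Delta$ is tight under $\mathbb E\,G'\otimes G'$. By (i) it is tight under $\mathbb E\,G^+\otimes G^-$. By (3), this means that $\Delta$ is uniformly integrable. Jensen's inequality gives the other two cases.

(iii) Revealing $\sigma_j$ lowers the expected conditional variance of $\sigma_i$ by at least $\operatorname{Cov}_Y(\sigma_i,\sigma_j)^2$. Summing over $i$ and $j$ gives $\mathbb E\|\Sigma_Y\|^2\le-\kappa^2\,dw/d\varepsilon$. The integral is thus at most $\kappa^2w(0)\to0$. ∎

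It suffices to prove Theorem 1(b), and to derive the contradiction that proves (c), along a further subsequence. We may therefore assume that almost every $\varepsilon\in(0,1)$ is *good*. This means that $\mathbb E\|\Sigma_Y\|^2\to0$ in the network with $N+j$ neurons, for each fixed $j\in\mathbb Z$.

**Lemma 5.** *Let $\nu$ be a random probability measure on configurations, independent of $\gamma$, whose covariance satisfies $\|\Sigma_\nu\|\to0$ in probability. Let $\mathring u=u-\nu(u)$. For $k\in\{1,2\}$, fixed $R$, any signs $s^\ell$ and bounded $f$,*

$$
\nu^{\otimes k}\Big(f\prod_\ell e^{s^\ell\gamma\cdot\mathring u^\ell}\mathbf 1_{|\mathring u^\ell|\le R}\Big)-\nu^{\otimes k}\Big(f\prod_\ell e^{|\mathring u^\ell|^2/2}\mathbf 1_{|\mathring u^\ell|\le R}\Big)\to0\quad\text{in probability.}
$$

*Proof.* Square the difference and average over $\gamma$. The result would vanish if distinct replicas were orthogonal. It is therefore at most $C_R\,\nu^{\otimes2}(|\mathring u^1\cdot\mathring u^2|)\le C_R\|\Sigma_\nu\|$. ∎

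## 4 Replica symmetry on and above the line

Let $v\le3/2$. We first show that pinning a small fraction of the neurons barely moves the thermal mean.

The logarithmic mean satisfies $\frac{a-b}{\ln a-\ln b}\le\frac23\sqrt{ab}+\frac16(a+b)$ [17]. Put $\mathcal B=\sum_Y\sqrt{G^+(Y)G^-(Y)}$. The Cauchy–Schwarz inequality gives

$$
\sum_Y\mathcal M\big(G^+(Y),G^-(Y)\big)\ge\frac{3\mathcal B^2}{2\mathcal B+1}=\hat\Phi(-2\ln\mathcal B),\qquad \hat\Phi(y)=\frac3{e^y+2e^{y/2}}. \tag{5}
$$

With $Z=e^{y/2}$ we have $d\hat\Phi/dy=-3(Z+1)/(Z(Z+2)^2)$. So $\hat\Phi$ is decreasing and strictly convex, with value $1$ and slope $-2/3$ at the origin.

Let $G'_Y$ be $G'$ conditioned on $Y$. Jensen's inequality over $Y$ and the symmetry $\gamma\to-\gamma$ give

$$
\mathbb E[-\ln\mathcal B]\le\mathbb E\ln G'(e^g)-\mathbb E\ln G'_Y(e^{\gamma\cdot\mathring u}),\qquad \mathring u=u-\bar u_Y .
$$

The last logarithm is nonnegative. For good $\varepsilon$, Lemma 5 shows that it is at least, up to an error vanishing in probability,

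$$
\ln_+G'_Y\big(e^{|\mathring u|^2/2}\mathbf 1_{|\mathring u|\le R}\big)\ge\tfrac12G'_Y\big(|\mathring u|^2\mathbf 1_{|\mathring u|\le R}\big)-G'_Y(|\mathring u|>R).
$$

Letting $R\to\infty$ and using Lemma 4, we obtain

$$\mathbb E[-2\ln\mathcal B]\le v-w'(\varepsilon)+o(1)=y'(\varepsilon)+o(1),$$

where the primes again denote the cavity network. By (4), (5) and the convexity of $\hat\Phi$,

$$
y(\varepsilon)\le\hat F_\varepsilon\big(y'(\varepsilon)\big)+o(1),\qquad \hat F_\varepsilon(y)=v-(1-\varepsilon)v\,\hat\Phi(y). \tag{6}
$$

The map $\hat F_\varepsilon$ is increasing and concave, with $\hat F_\varepsilon(0)>0$ and $\hat F_\varepsilon(v)<v$. Its iterates from $v$ converge to its unique fixed point $\hat y_\varepsilon$ in $(0,v)$. Iterate (6), starting from the network with $N-j$ neurons, and let $j\to\infty$ after $N\to\infty$. This gives $\limsup y(\varepsilon)\le\hat y_\varepsilon$.

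The map $\hat F_0$ is strictly concave and has slope $2v/3\le1$ at the origin. Its only fixed point in $[0,v]$ is therefore $0$, and $\hat y_\varepsilon\to0$ as $\varepsilon\to0$.

The law of total covariance gives $\mathbb E\|\Sigma\|\le\mathbb E\|\Sigma_Y\|+y(\varepsilon)$. Hence $\mathbb E\|\Sigma\|\to0$, and the same holds in the cavity network.

Now apply Lemma 5 to $\nu=G'$. The truncation can be removed, because $|u-\bar u|$ is tight under $G^\pm$ by Lemma 4(i). Thus bounded functions have asymptotically the same average under $G^+\otimes G^-$ and under $G^+\otimes G^+$. By (3),

$$
\mathbb E[\Delta\min(\Delta,R)]=v\,\mathbb E(G^+\otimes G^+)\big(\min(\Delta,R)\big)+o(1)\le v^2+o(1).
$$

Every limit law of $\Delta$ therefore has mean $v$ and second moment at most $v^2$. It is the point mass at $v$, which proves Theorem 1(b). ∎

## 5 Replica symmetry breaking below the line

Let $v>3/2$. Call a sequence of networks *RS* if $\Delta\to v$ in probability. If Theorem 1(c) fails, then part (a) and uniform integrability give an RS subsequence. We derive a contradiction by estimating an entropy in two ways.

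Let $W=(\sigma^1,\dots,\sigma^n)$ be independent replicas, and let $A$ be the set of neurons on which they do not all agree. For a further replica $\sigma$, define the conditional Shannon entropy

$$
\mathcal S_n=\operatorname{Ent}\big((\sigma_i)_{i\in A}\mid\xi,W\big).
$$

Let $\mathsf S(p)$ be the binary entropy, and let $\chi_n(p)=1-p^n-(1-p)^n$. We shall use

$$\int_{\mathbb R}\mathsf S(p)\,dt=\frac{\pi^2}6,\qquad \int_0^1\chi_n\,dp=\frac{n-1}{n+1},\qquad \int_{\mathbb R}\chi_n\,dt<\infty .$$

### 5.1 Consequences of replica symmetry

Suppose that the cavity network is RS. Then $\Delta\to v$ in $L^1$. Averaging $\Delta$ over one replica, and then over both, shows that

$$|u-\bar u|^2\to v,\qquad (u^1-\bar u)\cdot(u^2-\bar u)\to0 .$$

After a truncation, this gives $\|\Sigma\|\to0$. Lemmas 4(i) and 5 then yield

$$
G'\big(e^{\pm\gamma\cdot(u-\bar u)}\big)\to e^{v/2}\quad\text{in probability.} \tag{7}
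$$

By (3) and Lemma 4(i), the size-biased law of $\Delta$ in the enlarged network concentrates at $v$. Since the mean of $\Delta$ tends to $v$, the enlarged network is also RS. So the RS property survives the addition of any fixed number of neurons.

Now fix finitely many signs $s^\ell$ and draw $\sigma^\ell\sim G^{s^\ell}$. The joint law of $\gamma$ and the replicas is within $o(1)$, in total variation, of

$$
\sigma^\ell\sim G'\ \text{independently},\qquad \gamma=\gamma_0+\sum_\ell s^\ell(u^\ell-\bar u), \tag{8}
$$

where $\gamma_0$ is an independent standard Gaussian vector. To see this, compare the two densities with respect to the product law. Their ratio tends to $1$ in probability, by (7) and the near-orthogonality of the $u^\ell-\bar u$. The density of (8) is uniformly integrable, so Scheffé's argument applies.

### 5.2 A lower bound from the θ = 1 equation

Keep the cavity network RS, take a good $\varepsilon$, and put $y_Y=|\bar u_Y-\bar u|^2$. Since $\|\Sigma_Y\|\to0$, we have $(u-\bar u_Y)\cdot(\bar u_Y-\bar u)\to0$. Hence $|u-\bar u_Y|^2=v-y_Y+o_{\mathbb P}(1)$. Lemma 5 inside the cell, together with (7), gives

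$$
G^\pm(Y)/G'(Y)\ge e^{\pm\sqrt{y_Y}\,z-y_Y/2}-o_{\mathbb P}(1),
$$

where $z$ is standard Gaussian and independent of $y_Y$.

Let $\Xi$ be nonnegative, continuous, increasing in both arguments and homogeneous of degree one. Since $y_Y$ is tight,

$$
\mathbb E\sum_Y\Xi\big(G^+(Y),G^-(Y)\big)\ge\mathbb E\,\Xi\big(e^{\sqrt{y_Y}z-y_Y/2},e^{-\sqrt{y_Y}z-y_Y/2}\big)-o(1). \tag{9}
$$

For $\Xi=\mathcal M$, the expectation on the right is $\mathbb E\,\Phi(y_Y)$, where

$$
\Phi(y)=e^{-y/2}\,\mathbb E\frac{\sqrt y\,z}{\sinh(\sqrt y\,z)}=1-\frac23y+O(y^2).
$$

The function $x/\sinh x$ is the characteristic function of a logistic law. So $\Phi$ is a mixture of decaying exponentials, and is decreasing and convex. By (4) and Jensen's inequality,

$$
y(\varepsilon)\le F_\varepsilon\big(y'(\varepsilon)\big)+o(1),\qquad F_\varepsilon(y)=v-(1-\varepsilon)v\,\Phi(y).
$$

After adding $j$ neurons to an RS network, we thus have $\limsup y(\varepsilon)\le F_\varepsilon^{\circ j}(v)$. These iterates decrease to the unique fixed point $y_\varepsilon$ of $F_\varepsilon$ in $(0,v)$.

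Add one more neuron. Give the neurons independent uniform labels in $[0,1]$, and apply the chain rule for entropy in the order of the labels. Conditioning also on the earlier neurons outside $A$ can only lower the entropy. Therefore

$$
\mathcal S_n\ge N\int_0^1\mathbb E\big[\chi_n(p)\operatorname{Ent}_G(s\mid Y)\big]\,d\varepsilon,
$$

where $p=G(s=+)$ and $Y$ is the pinned cell of the other neurons.

The series $\mathsf S(a)=\sum_{m\ge1}[a(1-a)^m+(1-a)a^m]/m$ converges uniformly, and each of its terms is a replica average. So Proposition 3 applies to the integrand. Moreover, (9) applies to

$$
\Xi(a,b)=\big(pa+(1-p)b\big)\,\mathsf S\Big(\frac{pa}{pa+(1-p)b}\Big).
$$

For this $\Xi$, the expectation on the right of (9) is $\mathbb E\,\mathsf S(p,y_Y)$. Here $\mathsf S(p,y)$ is the entropy of a sign $s$ with $\mathbb P(s=+)=p$, given the observation $\sqrt y\,s+z$.

By [18], $-\partial_y\mathsf S(p,y)$ is half the minimum mean-square error of $s$. This equals the probability that two posterior samples differ, and it decreases in $y$. So $\mathsf S(p,\cdot)$ is decreasing and convex. The computation behind (4) also gives

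$$\int_{\mathbb R}\mathsf S(p,y)\,dt=\frac{\pi^2}6-\int_0^y\Phi .$$

By Jensen's inequality and Fatou's lemma,

$$
\liminf_N\frac{\mathcal S_n}{\bar d}\ge\int_0^1d\varepsilon\int_{\mathbb R} dt\;\chi_n(p)\,\mathsf S\big(p,F_\varepsilon^{\circ j}(v)\big). \tag{10}
$$

We have $y<y_\varepsilon$ exactly when $(1-\varepsilon)\Phi(y)<1-y/v$. As $n,j\to\infty$, the right side of (10) therefore increases to

$$
\frac{\pi^2}6-\int_0^v\min\Big\{\Phi(y),1-\frac yv\Big\}dy=\frac{\pi^2}6-\frac v2+\mathcal K,\qquad
\mathcal K=\int_0^v\Big(1-\frac yv-\Phi(y)\Big)_+dy. \tag{11}
$$

Since $\Phi$ has slope $-2/3$ at the origin and $v>3/2$, we have $\mathcal K>0$.

### 5.3 An upper bound from the independence of the rows

We claim that, whenever the cavity network is RS,

$$
\limsup_N\frac{\mathcal S_n}{\bar d}\le\sum_{m=1}^{n-1}\frac{n\,\mathsf S(m/n)}{2m(n-m)}-\frac v2\Big(\frac{n-1}{n+1}\Big)^2. \tag{12}
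$$

Let $U$ consist of $k$ further replicas $\sigma^{n+1},\dots,\sigma^{n+k}$, restricted to $A$. Writing $\mathrm I$ for mutual information, we have

$$
k\,\mathcal S_n=\operatorname{Ent}(U\mid W)-\mathrm I(U;\xi\mid W). \tag{13}
$$

*The first term.* Bound it by the cross-entropy obtained when each spin of $U$ is predicted from the empirical frequency of that neuron in $W$. By Proposition 3 and a Beta integral, the mean number of neurons with exactly $m$ plus signs in $W$ is asymptotic to $\bar d\,n/(2m(n-m))$. At such a neuron, a new replica has a plus sign with probability tending to $m/n$. So $\operatorname{Ent}(U\mid W)/(k\bar d)$ is at most the sum in (12), up to $o(1)$.

*The second term.* Given $W$, expose first the rows outside $A$, and then those in $A$ in increasing order. For $i\in A$, let $\mathcal R_i$ denote the rows exposed before $x_i$. Let $\tilde U$ be a fresh sample from the law of $U$ given $(W,\mathcal R_i)$.

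The chain rule and the inequality $\mathrm{KL}(\mu\|\nu)\ge\mu(f)-\nu(e^f-1)$ give

$$
\mathrm I(U;\xi\mid W)\ge\sum_{i=1}^N\Big(\mathbb Ef_i(U)-\mathbb E\big[e^{f_i(\tilde U)}-1\big]\Big). \tag{14}
$$

This holds for any bounded functions $f_i$ of $(U,W,\mathcal R_i,x_i)$ that vanish when $i\notin A$.

To choose $f_i$, let $\ell$ range over the $k$ new replicas. Put $A_i=\{j\in A:j<i\}$ and $c_\ell=\sigma_i^\ell-\frac1k\sum_{\ell'}\sigma_i^{\ell'}$. Let $\hat\sigma^\ell$ equal $\sigma^\ell$ on $A_i$, zero on the rest of $A$, and the common value of $W$ off $A$. Extend the local field $h_i$ multilinearly, and set

$$
X=\beta\sum_\ell c_\ell\,h_i(\hat\sigma^\ell),\qquad \mathbf z=\sum_\ell c_\ell\,u^\ell\mathbf 1_{A_i},
$$

$$
f_i=\mathbf 1_{i\in A}\;\mathrm{cl}_R\Big(X-\tfrac12|\mathbf z|^2-\sqrt{2nv}\,|\mathbf z|\Big).
$$

Here $\mathrm{cl}_R$ is a smooth, bounded, nondecreasing, $1$-Lipschitz function, equal to the identity on $[-R,R]$ and constant near $\pm\infty$.

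The zeros in $\hat\sigma^\ell$ ensure that $X$ involves only $\mathcal R_i$ and $x_i$. Also, $h_i(\hat\sigma^\ell)$ is an average of $h_i$ over configurations that agree with $W$ off $A$, and $\sum_\ell c_\ell=0$. So both expectations in (14) are cavity observables for neuron $i$. Proposition 3 replaces $X$ by $\gamma\cdot\mathbf z$, and we may then use (8).

For $\tilde U$, only the $n$ replicas of $W$ shift $\gamma$ in (8). The squared length of the shift tends to $nv$. Integrating over $\gamma_0$ gives, for each $t$,

$$
\mathbb E\big[e^{f_i(\tilde U)}-1\big]\le\chi_n(p)\big(e^{-R}+o(1)\big).
$$

For $U$, all $n+k$ replicas shift $\gamma$. Put $e_\ell=|(u^\ell-\bar u)\mathbf 1_{A_i}|^2\le v+o_{\mathbb P}(1)$. In (8), the new replicas are independent of $W$ given the cavity disorder. Since $\|\Sigma\|\to0$, all cross terms vanish in probability, and

$$
X=\gamma_0\cdot\mathbf z+\sum_\ell\sigma_i^\ell c_\ell e_\ell+o_{\mathbb P}(1),\qquad |\mathbf z|^2=\sum_\ell c_\ell^2e_\ell+o_{\mathbb P}(1).
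$$

The $e_\ell$ are independent of the spins at $i$. We have $\sum_\ell\sigma_i^\ell c_\ell=\sum_\ell c_\ell^2\le k$, and this sum has mean $4(k-1)p(1-p)$. Exchangeability and Proposition 3, applied to the cavity network, give

$$
\mathbb Ee_\ell=\frac iN\,v\,\frac{n-1}{n+1}+o(1).
$$

For $R$ large, depending on $n$ and $k$, it follows that for each $t$

$$
\mathbb Ef_i(U)\ge\chi_n(p)\Big[2(k-1)p(1-p)\,\mathbb Ee_\ell-v\sqrt{2nk}-1-o(1)\Big].
$$

All the errors are uniform in $i$ and $t$. Integrating over $t$ and summing over $i$, we get

$$
\liminf_N\frac{\mathrm I(U;\xi\mid W)}{\bar d}\ge\frac{(k-1)v}2\Big(\frac{n-1}{n+1}\Big)^2-C_n\sqrt k .
$$

Insert this in (13), divide by $k$ and let $k\to\infty$. This proves (12).

As $n\to\infty$, the right side of (12) tends to $\pi^2/6-v/2$. Comparison with (10) and (11) gives $\mathcal K\le0$, a contradiction. This proves Theorem 1(c). ∎

## 6 Discussion

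The AT line of [1] remains exact at vanishing loads, as long as $\alpha\ln N$ tends to a limit larger than $1$. This is the range in which the predicted number $\bar d$ of fluctuating neurons grows as a power of $N$. For $0<c<1$ the retrieval state has frozen onto one configuration well before the line is reached.

The proof also gives a meaning to the expansion of [1]. At a formal level, $y=F_0(y)$ is the low-load limit of its $\theta=1$ equation, with $y=(P-1)\alpha\beta^2(\tilde q_1-\bar q)$. Similarly, $\rho T\mathcal K$ is the low-load form of its $\theta$-derivative. Under the RS assumption, pinning forces the entropy to exceed the RS value $(\pi^2/6-v/2)\bar d$ by $\mathcal K\bar d$, and the independence of the patterns forbids any excess.

We have not treated the boundary case $c=1$, and Theorem 1 does not cover $T/T_{\rm AT}\to0$ or $\infty$. Below the line we prove that every limit law of $D/\bar d$ is non-degenerate, but we do not identify it.

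## Appendix A. Localization of the retrieval state

We use three standard results on independent signs.

- *Hypercontractivity* [19]. A polynomial $X$ of degree at most $k$ with $\mathbb EX^2\le1$ satisfies $\mathbb E\exp(2a_k|X|^{2/k})\le C_k$ for some $a_k>0$.
- *Convex concentration* [20]. A convex $1$-Lipschitz function deviates from its mean by more than $z$ with probability at most $Ce^{-z^2/C}$.
- *Berry–Esseen.* The distribution function of a sum of independent variables with total variance $\varsigma^2$ differs from the Gaussian one by at most $C\varsigma^{-3}$ times the sum of the third absolute central moments.

We work under the hypotheses of either theorem, and put

$$
M=\min\{e^{1/(2\alpha)},N^{3/4}\},\qquad \zeta=N^{-1/2}\ln^PN,\qquad w_0=M^{-1}+\zeta .
$$

Then $1/\alpha=O(\ln M)$ and $\beta\ge M^{1/2}$. If $c>1$, then $\rho$ and $T$ equal $M^{-1}$ up to powers of $\ln M$, and $\zeta\le M^{-1-c_1}$ for some $c_1>0$.

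An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-k})$ for every $k$. Fix $\delta>0$, small in terms of $P$ and $c$. We write $X\prec Y$ if $|X|\le M^{C\delta}Y$, with $C$ depending only on $P$. Let $d_0=NM^{\delta-1}$, and let $B_j$ be the ball of radius $jd_0$ about $\mathbf 1$.

The added fields of Proposition 3 are at most $\zeta$ w.o.p. We include them in the local fields $h_i$ and in the cavity disorder.

**Lemma A.1.** *Let $X_1,\dots,X_n$ be i.i.d. centred polynomials of degree at most $k$, where $k\ge2$, with variance at most $1$. For $z\ge1$,*

$$
\mathbb P\Big(\Big|\sum_\mu X_\mu\Big|>\sqrt{2nz}+Cz^{k/2}\Big)\le Cne^{-z}.
$$

*Proof.* Put $R=(z/a_k)^{k/2}$, so that $\mathbb P(|X|>R)\le Ce^{-z}$. For $0<\lambda\le z/R$ we have $\lambda\min(X,R)\le a_k|X|^{2/k}$. Taylor's formula then gives $\mathbb Ee^{\lambda\min(X,R)}\le1+\lambda^2/2+C\lambda^3$. Apply Chernoff's bound with $\lambda=\min\{\sqrt{2z/n},z/R\}$, to both $X$ and $-X$. ∎

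**Lemma A.2.** *W.o.p., every ground state in the retrieval ball lies in $B_1$, and every $\sigma\notin B_2$ in the ball satisfies $H(\sigma)\ge\min H+\delta D(\sigma,\mathbf 1)/4$. Consequently $G(B_2^c)\le e^{-d_0}$.*

*Proof.* Let $\sigma$ have error set $S$, with $|S|=aN\ge d_0$. Consider $\sum_{i\in S}h_i(\sigma)$. The pattern $\xi^0$ contributes at least $|S|(1-Ca)$. Each other pattern contributes a centred polynomial of variance at most $(1+Pa)|S|/N_P$.

Apply Lemma A.1 with $z=|S|\ln(e^2/a)$ and take a union bound over $S$. This gives

$$
\frac1{|S|}\sum_{i\in S}h_i(\sigma)\ge1-Ca-\sqrt{2\alpha(1+Pa)\ln\frac{e^2}a}-Ca^{\frac{P-1}2}\ln^{\frac P2}\frac{e^2}a-\zeta .
$$

We have $2\alpha\ln(e^2/a)\le1-\delta+4\alpha$. So the right side exceeds $\delta/4$ when $a$ is below a constant depending on $\delta$. For larger $a\le2\eta$ the square root tends to zero, and the same bound holds if $\eta$ is small in terms of $P$.

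Thus, while $|S|\ge d_0$, some error can be corrected with an energy gain of at least $\delta/2$. This proves the first two claims. The last follows from $\binom N{|S|}\le(eM)^{|S|}$. ∎

With $x=x_N$, the cavity field is

$$
h(\sigma)=m(\sigma)+x\cdot V(\sigma),\qquad V_\mu(\sigma)=\frac1{N_P}\sum_{Q\subset[N-1],\ |Q|=P-1}\xi^\mu_Q\sigma_Q .
$$

On $B_4$ we have $m-1\prec w_0$ and $|m(\sigma)-m(\sigma')|\le CD(\sigma,\sigma')/N$.

**Lemma A.3.** *Fix a set $\mathcal I$ of $\varpi K$ pattern indices, and denote restriction to $\mathcal I$ by a subscript. W.o.p. the following hold for all $\sigma,\sigma'\in B_4$ at distance $d\ge1$.*

*(i) Let $a$ and $a'$ each be either $V(\sigma)$ or $(V(\sigma)-V(\sigma'))/\sqrt{d/N}$. Then*
$$a_{\mathcal I}\cdot a'_{\mathcal I}-\mathbb E\,a_{\mathcal I}\cdot a'_{\mathcal I}\prec\sqrt{\varpi/M}+1/M .$$
*The expectations are determined by*
$$\mathbb E|V_{\mathcal I}(\sigma)|^2=\varpi\alpha,\qquad \mathbb E|V_{\mathcal I}(\sigma)-V_{\mathcal I}(\sigma')|^2=4\varpi\alpha(P-1)\tfrac dN\big(1+O(\tfrac dN)\big).$$

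*(ii) $\max_\mu|V_\mu(\mathbf 1)|\le\zeta$ and $\max_\mu|V_\mu(\sigma)-V_\mu(\sigma')|\prec\sqrt{d/(NM)}$.*

*(iii) If $c>1$ and $d\ge N/M^2$, then, for configurations of the whole network,*
$$H(\sigma')-H(\sigma)-2\sum_{i:\sigma_i\ne\sigma'_i}\sigma_ih_i(\sigma)\prec d\sqrt{d/N}.$$

*Proof.* The number of pairs $(\sigma,\sigma')$ is $e^z$ with $z\prec N/M$. In (i), each summand has degree $2(P-1)$ and $L^2$ norm $O(1/N_P)$, so Lemma A.1 applies. The expectations follow from the orthogonality of the $\xi_Q$. Part (ii) follows from hypercontractivity and a union bound.

In (iii), only sets $Q$ containing at least two flipped neurons contribute. There are at most $d^2N^{P-2}$ of these, so $\xi^0$ contributes $O(d^2/N)$. For the other patterns, let $\tilde\sigma$ equal $\sigma$ on the flipped neurons and $1$ elsewhere, and split $\sigma_Q=\tilde\sigma_Q+(\sigma_Q-\tilde\sigma_Q)$.

The first part has $L^2$ norm $O(dN^{-P/2})$ per pattern, and takes only $e^{O(d\ln M)}$ different forms. By Lemma A.1 it is $\prec d\sqrt{d/N}$.

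In the second part, $Q$ must also contain an unflipped error of $\sigma$. Its norm is therefore $\prec M^{-1/2}dN^{-P/2}$. Lemma A.1 with $z\prec N/M$ shows that it is $\prec d/M\le d\sqrt{d/N}$. ∎

Define the effective field on the last neuron by

$$
\varphi=\tfrac12(\Lambda^+-\Lambda^-),\qquad \Lambda^\pm=T\ln\sum_{\sigma\in B_2}e^{-\beta(H'(\sigma)\mp h(\sigma))}.
$$

We also use its version at $T=0$, in which the sums become maxima.

**Lemma A.4.** *For cavity disorder satisfying Lemma A.3(i) and (ii), both versions satisfy $\mathbb P_x(|\varphi|\le w)\prec w/M$ for $w_0\le w\le\alpha$.*

*Proof.* Let $\ell(x)=1+x\cdot V(\mathbf 1)$. Tilt the law of $x$ by $e^{-\ell/\alpha}$. The normalizing constant is at most $2e^{-1/(2\alpha)}\le2/M$. Berry–Esseen under the tilted law gives

$$
\mathbb P_x(|\ell|\le w)\prec w/M\qquad(\zeta\le w\le2\alpha). \tag{15}
$$

Take a block $\mathcal I$ with $\varpi=M^{C\delta-1}$, where $C$ is large enough that $|V_{\mathcal I}(\mathbf 1)|^2\ge1/M$. The functions $R^\pm=\Lambda^\pm\mp\ell$ are convex in $x$. By Lemma A.3(i), their Lipschitz constants are $\prec M^{-1/2}$ in $x$, and $\prec M^{-1}$ in $x_{\mathcal I}$. Moreover $R^+(x)-R^-(-x)\prec w_0$, so their means agree to this accuracy.

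Let $\varphi_0$ be the average of $\varphi$ over $x_{\mathcal I}$. Convex concentration gives, w.o.p.,

$$
\varphi-\ell\prec M^{-1/2},\qquad \varphi-\varphi_0-x_{\mathcal I}\cdot V_{\mathcal I}(\mathbf 1)\prec M^{-1},\qquad x_{\mathcal I}\cdot V_{\mathcal I}(\mathbf 1)\prec M^{-1/2}.
$$

The event $|\varphi|\le w$ thus requires two things. First, $|\varphi_0|\le w+M^{C\delta-1/2}$, which by (15) has probability $\prec(w+M^{-1/2})/M$. Second, given the coordinates outside $\mathcal I$, the sum $x_{\mathcal I}\cdot V_{\mathcal I}(\mathbf 1)$ must lie in a fixed interval of length $\prec w$. By Berry–Esseen this has probability $\prec\min\{1,wM^{1/2}\}$. The product of the two bounds is $\prec w/M$. ∎

*Proof of Theorem 2.* Here $M\ge N^{1/2+c_2}$ for some $c_2>0$, and $\beta w_0\ge\ln^2N$. By Lemmas A.2 and A.4,

$$
\mathbb ED=\tfrac N2\,\mathbb E\operatorname{sech}^2(\beta\varphi)+o(1)\le M^{C\delta}Nw_0/M+o(1).
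$$

This tends to zero when $\delta$ is small. ∎

From now on $c>1$. Fix $L=M^{C\delta}$, with $C$ so large that $L^{1/4}$ exceeds by $M^{2\delta}$ every factor hidden in Lemmas A.3 and A.4. Put $r=L^3N/M^2$.

**Lemma A.5.** *With probability at least $1-L^{-1/2}$, every $\sigma$ in the retrieval ball at distance $d\ge r$ from a ground state $\sigma^*$ satisfies $\beta(H(\sigma)-H(\sigma^*))\ge Ld$.*

*Proof.* Flipping the last neuron of $\sigma^*$ costs at least $2|\varphi|$, with $\varphi$ taken at $T=0$. So $\sigma^*_Nh_N(\sigma^*)\ge|\varphi|$, and likewise for every other neuron. Apply Lemma A.4 and Markov's inequality on $O(\ln M)$ dyadic scales. With the stated probability,

$$
\#\{i:\sigma_i^*h_i(\sigma^*)\le w\}\le LNw/M\qquad\text{for all }w\in[w_0,\alpha/2].
$$

For $\sigma\in B_2$, take $w=dM/(2LN)$, which lies in this range. At least half of the flipped neurons have $\sigma_i^*h_i(\sigma^*)>w$, and for the others this quantity is nonnegative. By Lemma A.3(iii),

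$$
H(\sigma)-H(\sigma^*)\ge dw-L^{1/4}d\sqrt{d/N}\ge\frac{dw}2\ge\frac{dL^2}{4M}.
$$

This gives the claim on $B_2$. Outside $B_2$ it follows from Lemma A.2. ∎

## Appendix B. Proof of Proposition 3

Every cavity observable is Lipschitz in $t$, satisfies $|\Psi|\le Ce^{-2|t|}$, and is unchanged when a constant is added to $b$. The law of its replicas is a Lipschitz function of $G_{t,b}$ in total variation.

**Step 1: restriction to a small ball.** Cavity disorders violating Lemma A.5 have probability at most $L^{-1/2}$. By Lemmas A.2 and A.4 they contribute at most $CL^{-1/2}L^{1/4}\rho T=o(\rho T)$. We therefore fix a cavity disorder for which the conclusions of Appendix A hold. Let $\sigma^*$ be a ground state of $H'$, and put $b=\beta(h-h(\sigma^*))$.

There are $e^{O(d\ln M)}$ configurations at distance $d\ge r$ from $\sigma^*$. By Hoeffding's inequality and a union bound, w.o.p. $b(\sigma)\prec dM/\sqrt N$ for all such $\sigma\in B_2$. Hence $|b(\sigma)|\le d$. The same holds for $g(\sigma)-g(\sigma^*)$, for all $\sigma$ at distance $d\ge r$.

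By Lemmas A.2 and A.5 we may thus restrict $G'$, on both sides of the identity, to the ball of radius $r$ about $\sigma^*$. The measures $\omega$ are then supported in the ball $\Omega$ of radius $Cr$ about $\sigma^*$.

It remains to prove that, for some $c_3>0$,

$$
\mathbb E_x\big[\mathbf 1\{t_*\in J\}\,\Psi(t,b)\big]=\rho T\big(|J|\,\mathbb E_\gamma\Psi(t,g)+O(M^{-c_3})\big), \tag{16}
$$

uniformly over intervals $J\subset[-\ln^2M,\ln^2M]$ of length at most $1$ and over $t\in J$. The proposition follows by summing over intervals of length $M^{-c_3/2}$.

**Step 2: smoothing by a block of patterns.** Take a block $\mathcal I$ with $\varpi\sim M^{-1/10}$. Separate the terms that contain $x_{\mathcal I}$:

$$
h(\sigma^*)=h_0+h_{\mathcal I},\qquad b=b_0+b_{\mathcal I}.
$$

The variance of $h_{\mathcal I}$ is $\varsigma^2\sim\varpi\alpha$. On $\Omega$, the variable $b_{\mathcal I}(\sigma)$ is subgaussian with parameter $\prec M^{-1/20}$, and $b_0(\sigma)$ is subgaussian with parameter $\prec1$.

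By Minkowski's inequality, the average of $|e^{\pm b_{\mathcal I}}-1|$ against any probability measure independent of $x_{\mathcal I}$ has every fixed $L^k$ norm $\prec M^{-1/20}$. Hence, w.o.p.,

$$
|\Psi(t,b)-\Psi(t,b_0)|\le M^{-1/40},\qquad |t_*-\beta(h_0+h_{\mathcal I})-t_0|\le M^{-1/40},
$$

where $t_0=\frac12\ln[G'(e^{b_0})/G'(e^{-b_0})]$. Markov's inequality and $G'(e^{b_0})G'(e^{-b_0})\ge1$ give $t_0\prec1$ w.o.p.

By Lemma A.3,

$$\sum_{\mu\in\mathcal I}|V_\mu(\sigma^*)|^3\prec\zeta\varsigma^2+M^{-3/2}.$$

The Berry–Esseen error for $h_{\mathcal I}$ is therefore smaller than $T/\varsigma$ by a power of $M$. Let $\phi_\varsigma$ be the centred Gaussian density of variance $\varsigma^2$. Given the other coordinates, the probability that $\beta(h_0+h_{\mathcal I})+t_0\in J$ is

$$T|J|\,\phi_\varsigma(h_0)+O(M^{-c_4}T/\varsigma),$$

for some $c_4>0$ independent of $\delta$. The same holds if the endpoints of $J$ are moved by $M^{-1/40}$.

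Both this probability and its main term are negligible unless $|h_0|\le M^\delta\varsigma$. As in (15), that event has probability $\prec\varsigma/M$. So the left side of (16) equals

$$T|J|\,\mathbb E[\phi_\varsigma(h_0)\Psi(t,b_0)]$$

up to the stated error.

**Step 3: tilting.** Tilt the remaining coordinates of $x$ by $e^{-h_0/\alpha}$, and denote the new expectation by $\tilde{\mathbb E}$. With $\psi(y)=\phi_\varsigma(y)e^{y/\alpha}$,

$$
\mathbb E[\phi_\varsigma(h_0)\Psi(t,b_0)]=\mathbb E[e^{-h_0/\alpha}]\;\tilde{\mathbb E}[\psi(h_0)\Psi(t,b_0)].
$$

By Lemma A.3, the first factor is $e^{-1/(2\alpha)}$, with relative error $\prec\varpi$.

Under the tilt the $x_\mu$ remain independent. Their means are $-\tanh(V_\mu(\sigma^*)/\alpha)$, and their variances differ from $1$ by $\prec M^{-1}$. Put $a_\mu(\sigma)=\beta(V_\mu(\sigma)-V_\mu(\sigma^*))$. Since $\beta^2r/N\prec1$, Lemma A.3 gives the following, uniformly on $\Omega$:

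- the mean and variance of $h_0$ differ from $0$ and $\alpha$ by $\prec\varpi$;
- the mean of $b_0(\sigma)$ and its covariance with $h_0$ are $\prec M^{-1/2}$;
- the covariance of $b_0$ differs from that of $g-g(\sigma^*)$ by $\prec\varpi$;
- $\max_\mu|a_\mu(\sigma)|$, $\sum_\mu|a_\mu(\sigma)|^3$ and $\sum_\mu|V_\mu(\sigma^*)|^3$ are $\prec M^{-1/2}$.

**Step 4: Gaussian replacement.** Derivatives of the logarithm of the replica weights are sums of boundedly many cumulants. Hence the gradient and the Hessian of $\Psi$ in $b$ are signed measures of bounded total variation. By Hölder's inequality, for $k\le3$ and any direction $a$,

$$
|\partial_a^k\Psi|\le C\,\nu_b(|a|^k),\qquad \nu_b=G^++G^-+\mathbf E|\omega|.
$$

Moreover $\nu_{b+a}\le e^{C\|a\|_\infty}\nu_b$. The function $\psi$ is $\prec\varsigma^{-1}$, and its first three derivatives are $\prec\varsigma^{-4}$.

Replace each $x_\mu$, independently with probability $\vartheta$, by a Gaussian with the same mean and variance. The $\vartheta$-derivative of $\tilde{\mathbb E}[\psi\Psi]$ is a sum over $\mu$ of single replacements. By Taylor's formula, the $\mu$-th term is

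$$\prec\varsigma^{-4}\big(|V_\mu(\sigma^*)|^3+\tilde{\mathbb E}\,\nu(|a_\mu|^3)\big).$$

Because $\|a_\mu\|_\infty\le1$, the measure $\nu$ may be evaluated at the same hybrid vector for every $\mu$, at the cost of a constant. The sum over $\mu$ can then be taken inside $\nu$. The total error is $\prec\varsigma^{-4}M^{-1/2}\prec M^{-3/10}$.

Next, Gaussian interpolation replaces $b_0$ by $g-g(\sigma^*)$, independent of $h_0$. By the second and third estimates of Step 3, the error is

$$\prec\varsigma^{-2}M^{-1/2}+\varsigma^{-1}\varpi\prec M^{-1/20}.$$

Finally, for Gaussian $h_0$ with the mean and variance found in Step 3, we have $\mathbb E\psi(h_0)=(2\pi\alpha)^{-1/2}$ with relative error $\prec\varpi$. Multiplying by $e^{-1/(2\alpha)}$ gives $\rho$. This proves (16) and the proposition. ∎
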